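# Exact Worst-Case Semantically Secure Rates of Universal Hashing on Wiretap Channels, with Gaussian Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the rate up to which the collision properties of a hash family guarantee *semantic* security when the family is used, with a public seed, to convert an error correcting code (ECC) of rate $R$ into a wiretap code. Let $\xi\in(0,R)$ bound the eavesdropper's smooth max-information per channel use. Kubischta, Pavlicek, and Karmakar stated that every universal, uniform, and regular family (SS-UHF) attains $R-\xi$. We show that in the worst case over families and channels the rate is exactly $(R-\xi)/2$. We then require $r$-fold collisions to be as rare as regularity permits, and find the exact worst-case rate for every $r\ge2$:
$$\min\Big\{R-\xi,\ \frac{dR-\lceil d/2\rceil\,\xi}{d+1}\Big\},\qquad d=\lfloor r/2\rfloor .$$
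The whole rate $R-\xi$ is therefore recovered at a *finite* order, and the least such order is $4\lceil (R-\xi)/\xi\rceil$.

Two applications follow. On every AWGN wiretap channel with secrecy capacity $C_s>0$, an explicit quadratic time SS-UHF, paired with a suitable reliable ECC, is insecure above a rate smaller than both $C_s$ and $C_s/2+0.104$ bits. When messages may depend on the seed, the displayed formula is the exact worst-case rate of $r$-wise independent encoders, and one random polynomial, of degree depending only on $R/\xi$, secures every rate below $R-\xi$.

## I. Introduction

Modular wiretap coding divides the work of physical layer security between two components. An ECC deals with the noise, and an inverted hash function deals with the eavesdropper. Much of the appeal is that each component can be certified separately. For the hash, the usual certificate is a bound on collision probabilities.

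Collisions describe how a hash function partitions its domain. They say nothing about which message is attached to which part. If each seed has one poorly mixed part, and that part always receives the same name, then one message is exposed. This leads to our question: *at what rates do collision statistics rule out even one bad part?*

### A. Background - Security Metrics

Strong security bounds the leakage of a uniform message, so it tolerates a few exposed messages. Semantic security [2] bounds the leakage under every message distribution and tolerates none. We use the semantic metric and always give the seed to the eavesdropper.

### B. Background - Hash Families

Tyagi and Vardy [3] proved that regular universal families attain $R-\xi$ under strong security. Kubischta, Pavlicek, and Karmakar [1] added a uniformity requirement, named the resulting families SS-UHFs, and stated that they attain $R-\xi$ under semantic security.

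The proof of [1, Theorem 1] replaces the probability that $f_S(y)=M$ *given* $f_S(x)=M$ by its unconditional value. The inequality needed there holds for the concrete family $\mathcal F^*$ of [1]. Our counterexamples therefore leave the use of $\mathcal F^*$ with seed-independent messages intact. The inequality does not follow from the SS-UHF axioms, however, and we will see that the general conclusion fails.

### C. Related Work

For symmetric channels, linear hashing with linear codes gives semantic security [2], [7]. For arbitrary channels, Hayashi and Matsumoto [4] and Wiese and Boche [5], [6] obtain it from conditions that constrain *each hash value separately*. The guarantees known for general universal families concern uniform messages, as is noted in [5], [6].

Bounded independence has been used to protect all messages at once in leakage-resilient coding [8], [9], and in the soft covering lemma of Ruzomberka *et al.* [10]. These works give a sufficient amount of independence at a given operating point. We know of no earlier exact threshold, and of no sufficient order that stays fixed as the rate approaches $R-\xi$. Regula and Cheng [11] use four-wise independence for a different purpose, a converse to the leftover hash lemma.

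Several of our tools have precedents. Universal families with one overloaded bucket appear in Alon *et al.* [12]. Chung and Vadhan [13] use four-wise independence to control the variance of a collision probability. Lemma D1 extends to many blocks the constant-order, unbiased case of an extremal problem studied in [14], [15]. Its proof combines linear programming duality with hypercontractivity, as O'Donnell and Zhao do in [16].

### D. Summary of Results

- *SS-UHFs* - Their worst-case rate is $(R-\xi)/2$. Adding the customary bounds on multiple collisions, up to any fixed order, does not raise it (Theorems 1 and 3).
- *Families of order $r$* - When $r$-fold collisions are optimally rare, the worst-case rate is the one displayed in the abstract (Theorems 2 and 3). This is our main result.
- *AWGN* - The loss occurs on Gaussian channels, with ECCs arbitrarily close to capacity. Here we bracket the threshold without determining it (Theorem 4).
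- *Seed-dependent messages* - We find the worst-case rate of $r$-wise independent encoders and give an efficient full-rate family. We also show that, in a subfield representation, $\mathcal F^*$ itself can fail at half rate for such messages (Section VI).

### E. Outline

Section II fixes the model. Section III gives leakage bounds at finite length, and Section IV converts them into rates. Sections V and VI contain the applications. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notation and Conventions

Logarithms are to base 2, $I(\cdot\wedge\cdot)$ is mutual information, and $\|P-Q\|\in[0,1]$ is total variation distance. We write $[x]_j$ for the first $j$ bits of $x$, and $y^+=\max(y,0)$. The symbol $\lesssim$ hides a factor depending only on $r$.

Messages lie in $\mathcal M=\{0,1\}^k$ and pseudo-messages in $\mathcal M'=\{0,1\}^l$, where $l>k\ge1$. Throughout,
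$$b=l-k,\qquad K=2^k,\qquad B=2^b,\qquad N=2^l,\qquad d=\lfloor r/2\rfloor .$$

### B. Universal Hashing

Let $\{f_s:\mathcal M'\to\mathcal M\}$ be a finite family with uniform seed $S$. Repetitions are allowed, so any random function with rational probabilities defines a family. The family is

1. ***regular*** if every fiber $F_{s,m}=f_s^{-1}(m)$ has $B$ elements;
2. ***uniform*** if $\mathbb P[f_S(x)=m]=1/K$ for all $x,m$;
3. ***universal*** if $\mathbb P[f_S(x)=f_S(y)]\le 1/K$ for all $x\ne y$.

An ***SS-UHF*** has all three properties. The fourth requirement of [1], even invertibility, is met by sampling uniformly from a fiber. The example in [1] is
$$\mathcal F^*:\quad f_{s,t}(x)=[sx+t]_k,\qquad s,t\in GF(2^l),\ s\neq0 .$$

Universality can be extended to more points in two ways. A family is ***$r$-universal*** if any $i$ distinct points, $2\le i\le r$, all collide with probability at most $K^{1-i}$. A regular family has ***order $r$***, where $2\le r\le B$, if for all distinct $x_1,\dots,x_r$,
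$$\mathbb P[f_S(x_1)=\dots=f_S(x_r)]\le\prod_{i=1}^{r-1}\frac{B-i}{N-i}.\tag{1}$$
No regular family satisfies a smaller bound. Order 2 is the optimal universality of Sarwate and Stinson (see [6]), and $\mathcal F^*$ has it. In general, (1) says that the fibers form a resolvable $r$-design.

**Lemma 1.** *Suppose a family has order $r$, and let $M$ be uniform and independent of $S$. Then $F_{S,M}$ contains any given set of at most $r$ points with the same probability as a uniformly random $B$-subset of $\mathcal M'$. In particular, the family is $r$-universal.*

*Proof:* See Appendix A. ∎

### C. Wiretap Codes

To send $m$, Alice draws $x$ uniformly from $F_{S,m}$ and passes it to the ECC. Bob decodes $x$ and applies $f_S$. We call an ECC scheme *reliable* if its maximal error probability vanishes. The wiretap scheme inherits this property.

Eve sees $S$ and an output $Z$ whose density given $x$ is $\omega(z|x)$, with respect to a measure $\mu$. This channel includes the ECC encoder and any side information, and does not depend on the seed. Let $P_{s,m}$ be the law of $Z$ given $(s,m)$, and let $\bar P$ be its law for uniform $x$. Define
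$$\mathcal L=\max_{P_M}I(M\wedge Z,S),\qquad \Delta=\mathbb E\max_m\|P_{S,m}-\bar P\| ,$$
where $M$ is independent of $S$. We call $\mathcal L$ the ***semantic leakage***. If the message distribution may be chosen after the seed, the relevant quantity is $\mathcal L^\dagger$, the average over $s$ of $\max_{P_M}I(M\wedge Z\mid S=s)$.

**Remark.** The statement of [1, Theorem 1] omits $S$ from the leakage, but its proof bounds $\mathcal L$, and the seed there is public. Without $S$, uniformity makes the leakage zero on every channel.

**Lemma 2.** *For any regular family and any messages $m_0,m_1$,*
$$\tfrac12\big(\mathbb E\|P_{S,m_0}-P_{S,m_1}\|\big)^2\le\mathcal L\le\mathcal L^\dagger\le k\Delta+2\sqrt\Delta .$$

*Proof:* See Appendix A. ∎

### D. Smooth Max-Information

For $\mathcal T\subset\mathcal M'\times\mathcal Z$, put $\omega_{\mathcal T}(z|x)=\omega(z|x)\mathbb 1((x,z)\in\mathcal T)$. For $j\ge0$, Eve's channel is ***$(\epsilon,j)$-bounded*** if some $\mathcal T$ satisfies
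$$\int\omega_{\mathcal T}(z|x)\,\mu(dz)\ge1-\epsilon\ \text{ for all }x,\qquad \int\max_x\omega_{\mathcal T}(z|x)\,\mu(dz)\le2^j .$$
This holds whenever the smooth max-information $I_\infty^\epsilon$ of [1], [3] is less than $j$. The basic example is the ***$j$-bit prefix channel*** $Z=[x]_j$, which is $(0,j)$-bounded.

## III. Semantic Leakage Bounds

### A. SS-UHFs

The bound stated in [1] decays as $2^{(j-b)/2}$. The correct general bound carries an extra factor $2^{k/2}$.

**Theorem 1.**

1. *For every SS-UHF and every $(\epsilon,j)$-bounded channel,*
$$\Delta\le\epsilon+\tfrac12\,2^{(k-b+j)/2}.$$
*If $\epsilon=0$, then also $\mathcal L\le\min\{j,\ \log(1+2^{(k-b+j)/2})\}$.*
2. *Let $r\ge2$ and $1\le g\le j\le b$ be integers with $rg\le k-b+j-1$. Some $r$-universal SS-UHF has $\mathcal L\ge g$ on the $j$-bit prefix channel.*

*Proof:* See Appendix B. ∎

Part 1 is the leftover hash calculation, summed over messages. Part 2 with $r=2$ shows that this summation loses almost nothing. For integers $0\le j\le b$, the largest leakage of an SS-UHF on a $(0,j)$-bounded channel is within one bit of
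$$\min\Big\{j,\ k-\frac{l-j}{2}\Big\}^+ .$$

### B. Families of Order $r$

Define the critical amount of encoder randomness
$$b_r=\max\Big\{j,\ \frac{k+\lceil d/2\rceil\, j}{d}\Big\}.$$

**Theorem 2.** *For each $r\ge2$ there is a constant $c_r\geq1$ such that the following hold whenever $r\le B$.*

1. *For every family of order $r$ and every $(\epsilon,j)$-bounded channel,*
$$\Delta\le\epsilon+c_r\,2^{-(b-b_r)/2}.$$
2. *Let $j\ge1$ be an integer with $j\le b\le b_r-c_r$. There are an SS-UHF of order $r$ and two fixed messages such that, on the $j$-bit prefix channel,*
$$\mathbb E\|P_{S,m_0}-P_{S,m_1}\|\ge\tfrac1{16}.$$
*In particular, $\mathcal L\ge2^{-9}$.*

*Proof:* See Appendices C and D. ∎

The form of $b_r$ can be understood on the prefix channel. The $\chi^2$ divergence of a random fiber has mean about $2^{j-b}$, but standard deviation only about $2^{j/2-b}$. It is quadratic in the indicator of the fiber, so four more orders determine two more of its moments. These lower the probability of a bad fiber by a factor $2^{2b-j}$, which remains large even when $b$ is close to $j$.

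**Remark.** The counterexamples in Theorems 1 and 2 have very long seeds. Section V gives an efficient counterexample for plain SS-UHFs.

## IV. Guaranteed Semantically Secure Rates

Fix $0<\xi<R$ and let $n$ be the block length. Consider sequences of families with $l/n\to R$ and $k/n\to R_s$, used on $(\epsilon_n,j_n)$-bounded channels with $\limsup j_n/n\le\xi$ and $n\epsilon_n\to0$.

A class of families ***guarantees*** $R_s$ if $\mathcal L\to0$ for all such sequences of channels and of families from the class. Its ***threshold*** is $\rho$ if it guarantees every $R_s\in(0,\rho)$ and no $R_s\in(\rho,R)$.

**Theorem 3.** *Fix $r\ge2$.*

1. *The threshold of SS-UHFs is $(R-\xi)/2$. The threshold of $r$-universal SS-UHFs is the same.*
2. *The threshold of SS-UHFs of order $r$ is*
$$\rho_r(R,\xi)=\min\Big\{R-\xi,\ \frac{dR-\lceil d/2\rceil\,\xi}{d+1}\Big\}.$$
3. *Below these thresholds $\mathcal L^\dagger\to0$ as well, exponentially fast if $\epsilon_n$ does so.*

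*Proof:* Below the respective thresholds, $b-k-j_n$ and $b-b_r$ grow linearly in $n$. The first parts of Theorems 1 and 2, with Lemma 2, give all the positive statements.

If $R_s$ exceeds the threshold and $R_s\le R-\xi$, take $j=\min\{b,\lfloor\xi n\rfloor\}$. Then $j/n\to\xi$, and Theorem 1.2 with $g=1$, respectively Theorem 2.2, applies for large $n$.

If $R_s>R-\xi$, use the family of all regular maps, which belongs to each class. Take a uniform message and the prefix channel with $j=\lfloor \xi n\rfloor$. Then $I(M\wedge Z|S)=j-H(Z|M,S)\ge j-b$, which grows linearly. ∎

The first few thresholds are as follows.

| Order $r$ | $\rho_r(R,\xi)$ |
|---|---|
| 2, 3 | $(R-\xi)/2$ |
| 4, 5 | $\min\{R-\xi,\ (2R-\xi)/3\}$ |
| 6, 7 | $\min\{R-\xi,\ (3R-2\xi)/4\}$ |
| 8, 9 | $\min\{R-\xi,\ (4R-2\xi)/5\}$ |

**Corollary 1.** *SS-UHFs of order $r$ guarantee every rate below $R-\xi$ if and only if*
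$$r\ge4\Big\lceil\frac{R-\xi}{\xi}\Big\rceil .$$

*Proof:* The equality $\rho_r=R-\xi$ rearranges to $R\le(\lfloor d/2\rfloor+1)\xi$, and $\lfloor d/2\rfloor=\lfloor r/4\rfloor$. ∎

Thus order 3 never suffices, while order 4 suffices exactly when $\xi\ge R/2$.

**Remark.** For integers $R$ and $\xi$, the worst case occurs on a discrete memoryless wiretap channel. Bob receives $R$-bit symbols without noise, and Eve sees $\xi$ bits of each. After the bits are reordered, this is a prefix channel.

## V. Applications I - The AWGN Wiretap Channel

Let $\gamma_T>\gamma_E>0$ be the signal to noise ratios of Bob and Eve. Put
$$\mathsf C(\gamma)=\tfrac12\log(1+\gamma),\qquad C_T=\mathsf C(\gamma_T),\qquad C_E=\mathsf C(\gamma_E),\qquad C_s=C_T-C_E .$$
All codewords are required to obey the power constraint.

**Fact 1** ([3, Lemma 6]). *For every $\delta>0$ and all large $n$, Eve's channel is $(\epsilon_n,n(C_E+\delta))$-bounded with $\epsilon_n$ exponentially small, whatever the codebook.*

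We modify $\mathcal F^*$ by one multiplication. Let $g=\min\{k-1,b\}$ and write $x=(u,v)$, with $u\in GF(2^{l-g})$ and $v\in\{0,1\}^g$. Padding $v$ with zeros and a leading one gives an injection $\iota$ into $GF(2^k)\setminus\{0\}$. For $s,t\in GF(2^{l-g})$ with $s\neq0$, define
$$\mathcal F^\times:\quad f_{s,t}(u,v)=\iota(v)\cdot[su+t]_k ,$$
where the outer product is taken in $GF(2^k)$.

**Proposition 1.** *$\mathcal F^\times$ is an SS-UHF that can be evaluated and inverted in time $O(l^2)$.*

*Proof:* See Appendix E. ∎

Let $R^\star$ be the positive solution of $\Phi(R^\star)=C_s$, where
$$\Phi(t)=2t-\mathsf C\Big(\frac{\gamma_E}{\gamma_T}(2^{2t}-1)\Big).$$

**Theorem 4.**

1. *With any ECC scheme of rate $R>C_E$, the leakage vanishes exponentially for all SS-UHFs if $R_s<(R-C_E)/2$, and for all families of order $r$ if $R_s<\rho_r(R,C_E)$.*
2. *We have $R^\star<\min\{C_s,\ C_s/2+0.104\}$. Whenever $R^\star<R_s<R<C_T$, some reliable ECC scheme of rate $R$, used with $\mathcal F^\times$ at rate $R_s$, lets Eve distinguish two fixed messages with error probability tending to zero.*
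3. *Suppose $\gamma_E>1$, $C_E<R\le C_T-\frac12$, and $\rho_r(R,C_E-\frac12)<R_s<R$. Some reliable ECC scheme of rate $R$ and some SS-UHFs of order $r$ and rate $R_s$ have $\mathcal L\not\to0$.*

*Proof:* See Appendix E. ∎

For ECCs approaching capacity, the SS-UHF axioms thus certify half of the secrecy capacity, to within $0.104$ bits. In the range of part 3, the formula $\rho_r(R,C_E)$ is accurate to within half a bit for every $r$.

## VI. Applications II - Seed-Dependent Messages

A seed may be fixed at manufacture, or published before the messages are composed. Messages can then depend on it, and $\mathcal L^\dagger$ is the appropriate leakage.

An ***$r$-wise independent encoder*** is a random bijection $\mathcal M\times\{0,1\}^b\to\mathcal M'$ that maps any $r$ distinct inputs to a uniform $r$-tuple of distinct outputs. Its fibers define a family of order $r$.

**Corollary 2.** *With $\mathcal L^\dagger$ in place of $\mathcal L$, the threshold of $r$-wise independent encoders is $\rho_r(R,\xi)$.*

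*Proof:* See Appendix D. ∎

The positive bound does not require constructing a design. Write $x=(u,v)\in\{0,1\}^k\times\{0,1\}^b$, and let $h$ be a uniform polynomial of degree less than $2d$ over $GF(2^{\max(k,b)})$. Consider the map used in [9],
$$\mathcal G_d:\quad f_h(u,v)=u\oplus[h(v)]_k .$$
Encoding and decoding each take one evaluation of $h$.

**Proposition 2.** *$\mathcal G_d$ obeys the bound of Theorem 2.1 with $r=2d$. Hence, in the setting of Section IV, the choice $d=2\lceil (R-\xi)/\xi\rceil$ gives $\mathcal L^\dagger\to0$ at every rate below $R-\xi$. If $\xi\ge R/2$, a random cubic suffices.*

*Proof:* See Appendix C. ∎

The family $\mathcal F^*$ need not have this property.

**Proposition 3.** *Let $l=Dk$ for an integer $D\ge2$, and represent $GF(2^l)$ by its $D$ coordinates in a basis over $GF(2^k)$. There is a deterministic channel with $b-k+1$ output bits such that, for all but a fraction $2^{-k}$ of the seeds of $\mathcal F^*$, some two messages have output laws at distance at least $1/2$.*

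*Proof:* See Appendix F. ∎

By Theorem 1.1, this number of output bits is the least possible up to an additive constant.

## VII. Future Work

Our thresholds are exact in the worst case over channels. For a given Gaussian or fading channel the exact threshold remains open. We also do not know whether Proposition 3 has an analog in the usual polynomial basis over $GF(2)$.

## VIII. Conclusion

In the worst case, the SS-UHF axioms guarantee semantic security at half the rate they guarantee for uniform messages. Optimal bounds on higher collisions restore the other half in finitely many steps, and Theorem 3 gives the rate at each step.

## Appendix A. Preliminaries: Proof of Lemma 1 and Lemma 2

### Proof of Lemma 1

By regularity, the left side of (1) has average $K\binom Br/\binom Nr$ over all $r$-sets. This equals the right side, so (1) holds with equality for every $r$-set. That proves the claim for sets of size $r$. For a set $A$ of size $i<r$ and any $B$-set $F$,
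$$\binom{B-i}{r-i}\mathbb 1(A\subset F)=\sum_{A'\supset A,\ |A'|=r}\mathbb 1(A'\subset F).$$
Taking expectations proves the claim for $A$. Finally, each factor $(B-i)/(N-i)$ is at most $1/K$. ∎

### Proof of Lemma 2

For the first inequality, take $M$ uniform on $\{m_0,m_1\}$ and apply Pinsker's and Jensen's inequalities. The second is immediate.

For the third, fix $s$ and $P_M$, and put $\delta=\max_m\|P_{s,m}-\bar P\|$. Couple $Z$ with a variable $Z'\sim\bar P$, independent of $M$, so that $p=\mathbb P[Z\ne Z']\le\delta$. Conditioning on whether $Z=Z'$ gives
$$H(M)=H(M|Z')\le h_2(p)+pk+H(M|Z).$$
The binary entropy satisfies $h_2(p)\le2\sqrt p$. Hence $I(M\wedge Z)\le k\delta+2\sqrt\delta$, and we average over $s$. ∎

## Appendix B. Leakage of SS-UHFs: Proof of Theorem 1

### Proof of Theorem 1.1

Put $L=2^j$ and
$$w_x=\omega_{\mathcal T}(\cdot|x),\qquad w_F=\frac1B\sum_{x\in F}w_x,\qquad \bar w=\frac1N\sum_xw_x .$$
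Restriction to $\mathcal T$ removes mass at most $\epsilon$ from each output law, so
$$\|P_{s,m}-\bar P\|\le\epsilon+\tfrac12\int|w_{F_{s,m}}-\bar w|\,d\mu.\tag2$$
Moreover,
$$\begin{aligned}
\mathbb E\int\max_m|w_{F_{S,m}}-\bar w|\,d\mu
&\overset{1}{\le}\int\Big(\mathbb E\sum_m(w_{F_{S,m}}-\bar w)^2\Big)^{1/2}d\mu\\
&\overset{2}{\le}\frac1B\int\Big(\sum_xw_x^2\Big)^{1/2}d\mu\\
&\overset{3}{\le}\frac{\sqrt{NL}}{B}=2^{(k-b+j)/2}.
\end{aligned}\tag3$$

*Justification.*

1. Bound the maximum by the Euclidean norm and use Jensen's inequality.
2. The inner expectation equals $B^{-2}\sum_{x,y}w_xw_y\,\mathbb P[f_S(x)=f_S(y)]-K\bar w^2$. By universality, the terms with $x\ne y$ contribute at most $K\bar w^2$.
3. Use $\sum_xw_x^2\le N\bar w\max_xw_x$ and the Cauchy–Schwarz inequality.

Equations (2) and (3) bound $\Delta$.

If $\epsilon=0$, comparison with the output density proportional to $\max_mw_{F_{s,m}}$ gives
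$$I(M\wedge Z|S=s)\le\log\int\max_mw_{F_{s,m}}\,d\mu .$$
The integral is at most $L$. By (3), its mean is at most $1+2^{(k-b+j)/2}$. Jensen's inequality finishes the proof. ∎

### Proof of Theorem 1.2

Let $G=2^g$ and $\lambda=2^{b-j}$. The hypothesis says that $G^r\le K/(2\lambda)$. Each class $A_z=\{x:[x]_j=z\}$ has $K\lambda$ points.

Call $G$ of the messages *special* and the others *ordinary*. Choose uniformly a map $\beta$ from $\{0,1\}^j$ to the special messages with fibers of equal size. Given $\beta$, choose $f$ independently on each $A_z$, uniformly subject to two conditions:

- every ordinary message has $\lambda$ preimages in $A_z$;
- the remaining $G\lambda$ points of $A_z$ map to $\beta(z)$.

This family is regular and uniform. If $M$ is uniform on the special messages, then $M=\beta(Z)$. Hence $\mathcal L\ge g$.

Now take $i$ distinct points, $2\le i\le r$. Suppose first that they lie in different classes. They all map to a given ordinary message with probability $K^{-i}$, and to a given special message with probability at most $G^{-i}(G/K)^i=K^{-i}$. The total is at most $K^{1-i}$.

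Suppose instead that two of them share a class. They all map to a given ordinary message with probability at most
$$K^{1-i}\frac{\lambda-1}{K\lambda-1}\le K^{-i}\Big(1-\frac1{2\lambda}\Big).$$
They all map into the special set with probability at most $(G/K)^i$. The total is at most $K^{-i}\big(K-K/(2\lambda)+G^i\big)\le K^{1-i}$. ∎

## Appendix C. Security at Order $r$: Proof of Theorem 2.1 and Proposition 2

We use three classical inequalities. Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Fact 2.** *Let $p\ge2$, and let $a_p$ be a suitable constant depending only on $p$.*

1. *(Burkholder [17, Theorem 2.10], with Minkowski's inequality.) Martingale differences satisfy $\|\sum D_i\|_p\le a_p(\sum\|D_i\|_p^2)^{1/2}$.*
2. *(Rosenthal [17, Theorem 2.12].) Independent centered variables satisfy $\mathbb E|\sum Y_i|^p\le a_p\big((\sum\mathbb EY_i^2)^{p/2}+\sum\mathbb E|Y_i|^p\big)$.*
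3. *(Hoeffding [18, Theorem 4].) A continuous convex function of a sample sum has no larger mean under sampling without replacement than with replacement.*

Keep the notation of (2). We may assume $L\le B$, since otherwise the desired bound exceeds 1. Define
$$q=\bar w+L^{-1}\max_xw_x,\qquad \langle \phi,\psi\rangle=\int_{q>0}\frac{\phi\psi}{q}\,d\mu,\qquad \kappa(x,y)=\langle w_x,w_y\rangle .$$
Since $w_x\le Lq$ and $\bar w\le q$,
$$0\le\kappa(x,y)\le L,\qquad \bar\kappa(x):=\frac1N\sum_y\kappa(x,y)\le1.\tag4$$
Put $T(F)=\langle w_F-\bar w,\,w_F-\bar w\rangle$. As $\int q\,d\mu\le2$, equation (2) and the Cauchy–Schwarz inequality give
$$\Delta\le\epsilon+\Big(\tfrac12\,\mathbb E\max_mT(F_{S,m})\Big)^{1/2}.\tag5$$

**Lemma C1.** *Let $F=\{X_1,\dots,X_B\}$ be drawn either (a) uniformly without replacement from $\mathcal M'$, or (b) by choosing one independent uniform point from each cell of a partition of $\mathcal M'$ into $B$ cells of size $K$. Write $T=T(F)$ and $\tau=\mathbb ET$. Then*
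$$\tau\le L/B,\qquad \|T-\tau\|_r\lesssim\sqrt L/B .$$

*Proof:* In both models $w_F$ has mean $\bar w$. The variance of $\sum_iw_{X_i}$ is at most the sum of the individual variances, each of which is at most $L$. Thus $\tau\le L/B$.

Let $D_i$ be the martingale differences of $T$ obtained by revealing $X_1,X_2,\dots$ in turn. Fix $i$, and let $T'$ be the value of $T$ after $X_i$ is replaced by a point $X'$. In model (a), $X'$ is uniform outside $F$. In model (b), it is an independent copy of $X_i$.

In both cases $\|D_i\|_r\le\|T-T'\|_r$. For (b), this holds because $D_i=\mathbb E[T-T'\mid X_1,\dots,X_i]$. For (a), extend the sample to a uniform ordering of $\mathcal M'$, and swap position $i$ with an independent uniform position in $\{i,\dots,N\}$. The same identity holds for the swapped sample. The swap either leaves $F$ unchanged or performs the replacement above.

Put $V=\sum_{h\ne i}w_{X_h}-B\bar w$. Then
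$$B^2(T-T')=2\langle w_{X_i}-w_{X'},V\rangle+\kappa(X_i,X_i)-\kappa(X',X').$$
The pairs $(X_i,V)$ and $(X',V)$ have the same law. Therefore
$$B^2\|D_i\|_r\le4\,\|\langle w_{X_i},V\rangle\|_r+L.\tag6$$

Condition on $X_i=x$. Then $\langle w_x,V\rangle=Y-B\bar\kappa(x)$, where $Y=\sum_{h\ne i}\kappa(x,X_h)$. In model (a),
$$B\bar\kappa(x)-\mathbb EY=\frac{N-B}{N-1}\,\bar\kappa(x)+\frac{B-1}{N-1}\,\kappa(x,x).$$
In model (b), this difference is the average of $\kappa(x,\cdot)$ over the $i$th cell. By (4), it lies in $[0,L]$ in both cases, and hence $\mathbb EY\le B$.

The summands of $Y$ lie in $[0,L]$. Fact 2.2, preceded by Fact 2.3 in model (a), gives
$$\mathbb E|Y-\mathbb EY|^r\lesssim(LB)^{r/2}+L^{r-1}B\lesssim(LB)^{r/2},$$
where we used $L\le B$. This is uniform in $x$, so (6) gives $\|D_i\|_r\lesssim\sqrt{LB}/B^2$. Fact 2.1 now yields the claim. ∎

### Proof of Theorem 2.1

Take $\tau$ from model (a), and define
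$$\Psi=\begin{cases}(T-\tau)^d,& d\text{ even},\\ T\,(T-\tau)^{d-1},& d\text{ odd}.\end{cases}$$
Since $T,\tau\ge0$, we have $\Psi\ge((T-\tau)^+)^d$.

The function $\Psi$ is a polynomial of degree at most $2d\le r$ in the indicators $\mathbb 1(x\in F)$. By Lemma 1, its mean at $F_{S,M}$, with $M$ uniform, equals its mean in model (a). Lemma C1 gives
$$\mathbb E\Psi\lesssim L^{\lceil d/2\rceil}B^{-d},$$
where for odd $d$ we use $\Psi\le\tau|T-\tau|^{d-1}+|T-\tau|^d$. Consequently,
$$\mathbb E\max_mT(F_{S,m})\le\tau+(K\,\mathbb E\Psi)^{1/d}\lesssim\frac{L+(KL^{\lceil d/2\rceil})^{1/d}}{B}\lesssim2^{b_r-b}.$$
Substitute this into (5). ∎

### Proof of Proposition 2

The fiber of $m$ under $\mathcal G_d$ contains exactly one point, $(m\oplus[h(v)]_k,\,v)$, in each cell $\{0,1\}^k\times\{v\}$. Any $2d$ of these points are independent and uniform in their cells. Hence $\Psi$ has the same mean as in model (b), and the preceding proof applies with that model. The statement about rates follows as in Theorem 3 and Corollary 1. ∎

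## Appendix D. Counterexamples at Order $r$: Proof of Theorem 2.2 and Corollary 2

Random signs are called *$r$-wise independent* if any $r$ or fewer of them are independent and unbiased.

**Fact 3** (Hypercontractivity, [19, Theorem 9.22]). *A real polynomial $P$ of degree at most $r$ on the uniform cube $\{\pm1\}^t$ satisfies $\|P\|_2\le e^r\|P\|_1$.*

**Lemma D1.** *Let $J\ge1$, and let $\nu\ge2r$ be even. There is an $r$-wise independent $J\times\nu$ array of signs, with rational probabilities, in which every row is constant with probability*
$$p\gtrsim\nu^{-d}J^{-\lfloor d/2\rfloor}.$$

*Proof:* Let $\mathcal R$ be the set of arrays whose rows are all constant. Maximizing the probability $p$ of $\mathcal R$ is a linear program with rational data, so it has a rational optimizer. By duality there is a polynomial
$$P(\sigma)=\sum_{|A|\le r}\hat P(A)\prod_{i\in A}\sigma_i\ \ge\ \mathbb 1(\sigma\in\mathcal R)$$
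whose uniform mean is $p$. Since $P\ge0$, Fact 3 gives $\sum_A\hat P(A)^2\lesssim p^2$.

Consider the sets $A$ of size at most $r$ that meet every row in an even number of positions. Let $\mathcal E_1$ consist of those meeting exactly $d$ rows, necessarily twice each. Let $\mathcal E_0$ consist of the others, which meet at most $d-1$ rows. Then
$$|\mathcal E_1|\lesssim J^d\nu^{2d},\qquad \#\{A\in\mathcal E_0:|A|=2i\}\lesssim J^{d-1}\nu^{2i}\quad(0\le i\le d).\tag7$$
Write $\Sigma_0$ and $\Sigma_1$ for the sums of $\hat P(A)$ over $\mathcal E_0$ and $\mathcal E_1$. Averaging $P$ over $\mathcal R$, and then using the Cauchy–Schwarz inequality, gives
$$1\le\Sigma_0+\Sigma_1,\qquad |\Sigma_0|\lesssim p\,\nu^dJ^{(d-1)/2},\qquad|\Sigma_1|\lesssim p\,\nu^dJ^{d/2}.\tag8$$
This settles even $d$.

For odd $d$, also average $P$ over the arrays in which every row sums to zero. In one such row, a product of an odd number of signs has mean zero. A product of $2i$ distinct signs has mean
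$$(-1)^i\binom{\nu/2}{i}\Big/\binom{\nu}{2i},$$
as one reads from $\prod_h(1+y\sigma_h)=(1-y^2)^{\nu/2}$. This mean is $\lesssim\nu^{-i}$ in absolute value, and equals $-1/(\nu-1)$ for $i=1$.

Let $\theta(A)$ be the mean of $\prod_{i\in A}\sigma_i$ over these arrays. Because $P\ge0$ and $d$ is odd,
$$0\le\sum_{A\in\mathcal E_0}\theta(A)\hat P(A)-(\nu-1)^{-d}\,\Sigma_1 .$$
By (7), $\sum_{A\in\mathcal E_0}\theta(A)^2\lesssim J^{d-1}$. The Cauchy–Schwarz inequality now gives the one-sided bound $\Sigma_1\lesssim p\,\nu^dJ^{(d-1)/2}$. Together with (8), this settles odd $d$. ∎

### Proof of Theorem 2.2

Put $L=2^j$, $\lambda=B/L$, $J=L/2$, and $\nu=2r\lambda$. Let $A_z=\{x:[x]_j=z\}$. Call a class *left* if $z$ begins with 0, and call a point *right* if it begins with 1.

*Step 1: a random partition.* Choose a uniform bijection
$$\pi:\{1,\dots,K/2\}\times\{1,\dots,B\}\times\{\pm1\}\to\mathcal M'.$$
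Independently of $\pi$, draw one array from Lemma D1 for each $a\le K/2$. These arrays are mutually independent, and their rows are indexed by the left classes.

For a left class $A_z$, let $Y_{a,z}$ count the indices $i$ for which $\pi(a,i,+1)\in A_z$ and $\pi(a,i,-1)$ is right. Give the first $\min\{Y_{a,z},\nu\}$ of these indices signs $\sigma_{a,i}$ taken from successive entries of row $z$ of array $a$. Give all remaining indices fresh independent unbiased signs. The sets
$$F_a^\pm=\{\pi(a,i,\pm\sigma_{a,i}):1\le i\le B\}$$
partition $\mathcal M'$ into $K$ parts of size $B$.

*Step 2: the partition has order $r$.* Given $\pi$, the signs $\sigma_{a,i}$ are $r$-wise independent. Any $r$ values of the bijection
$$\pi'(a,i,\pm1)=\pi(a,i,\pm\sigma_{a,i})$$
involve at most $r$ signs. They are therefore distributed as they would be with fully independent signs, in which case $\pi'$ is a uniform bijection. So $\pi'$ is an $r$-wise independent encoder, and (1) holds.

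*Step 3: two of the parts are far apart.* The probability $p$ of Lemma D1 satisfies
$$Kp\gtrsim K\lambda^{-d}L^{-\lfloor d/2\rfloor}=2^{k+\lceil d/2\rceil j-db}\ge2^{dc_r}.$$
The last inequality uses $j\le b\le b_r-c_r$. For large enough $c_r$, with probability at least $2/3$ some array has all rows constant. Let $a$ be the first such index, and set $a=1$ if there is none. Both this event and $a$ are independent of $\pi$ and of the fresh signs.

On this event, fix a left class $A_z$ and consider $|F_a^+\cap A_z|-|F_a^-\cap A_z|$. Its terms are of three kinds.

- The indices assigned to row $z$ contribute $\pm\min\{Y_{a,z},\nu\}$ in total.
- The indices assigned to other rows contribute nothing, since neither of their points lies in $A_z$.
- The remaining indices contribute a sum of mean zero, given $\pi$ and the arrays.

By Jensen's inequality, the expected absolute difference is at least $\mathbb E\min\{Y_{a,z},\nu\}$.

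We have $\mathbb EY_{a,z}=\lambda\frac{N/2}{N-1}\ge\lambda/2$. Also, $Y_{a,z}$ is at most a hypergeometric count of mean $\lambda\ge1$, so $\mathbb EY_{a,z}^2\le2\lambda^2$. The inequality $\min\{y,\nu\}\ge y-y^2/(4\nu)$ then gives $\mathbb E\min\{Y_{a,z},\nu\}\ge3\lambda/8$.

Summing over the left classes, the expected distance between the laws of $[x]_j$ on $F_a^+$ and on $F_a^-$ is at least
$$\frac23\cdot\frac1{2B}\cdot\frac L2\cdot\frac{3\lambda}8=\frac1{16}.$$

*Step 4: naming the parts.* Assign the messages $m_0,m_1$ to $F_a^+,F_a^-$, and assign the other messages to the other parts by any fixed rule. Call the resulting function $f^0$, and set $f(x)=f^0(x\oplus t)$ for an independent uniform $t\in\mathcal M'$.

Naming does not affect collisions, and translation preserves (1). The translation also makes the family uniform. It shifts both of Eve's output laws by $[t]_j$, so their distance is unchanged. All probabilities are rational. Thus $f$ defines the required SS-UHF, and Lemma 2 gives $\mathcal L\ge2^{-9}$. ∎

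### Proof of Corollary 2

Theorem 2.1 and Lemma 2 give security below $\rho_r$.

If $\rho_r<R_s\le R-\xi$, use the encoder $\pi'$ of Step 2, with $j$ chosen as in the proof of Theorem 3. Step 4 does not change $\mathcal L^\dagger$, so $\pi'$ has $\mathcal L^\dagger\ge2^{-9}$. If $R_s>R-\xi$, a uniform bijection leaks at least $j-b$ bits, as in that proof. ∎

## Appendix E. AWGN: Proof of Proposition 1 and Theorem 4

Write $h(u)=[su+t]_k$ and $N_0=2^{l-g}$. For $u\ne u'$, the pair $(su+t,\,su'+t)$ is uniform over pairs of distinct field elements.

### Proof of Proposition 1

For each $v$, the map $u\mapsto\iota(v)h(u)$ has fibers of equal size, and each of its values is uniform. So $\mathcal F^\times$ is regular and uniform.

Consider distinct points $(u,v)$ and $(u',v')$. If $u=u'$, they collide exactly when $h(u)=0$, which has probability $1/K$. If $u\ne u'$, there are $N_0^2/K$ pairs $(y,y')$ with $\iota(v)[y]_k=\iota(v')[y']_k$. At least $N_0/K$ of them have $y=y'$. The collision probability is therefore at most $1/K$.

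To invert at $m$, choose $v$ uniformly and then a uniform preimage of $m/\iota(v)$ under $h$. Both directions use a bounded number of field operations. ∎

The ECCs in Theorem 4 are superposition codes [20]. We include the standard argument in the form we need.

**Lemma E1.** *Let $0<\alpha<1$, $R_0,R_1>0$, and $\eta\ge0$ satisfy*
$$R_1<\mathsf C(\alpha\gamma_T),\qquad R_0+R_1<C_T,\qquad \eta>R_0-C_E+\mathsf C(\alpha\gamma_E).$$
*There is a reliable ECC scheme for pairs $(u,v)$, of any prescribed lengths $nR_0+o(n)$ and $nR_1+o(n)$, with the following property. Eve can compute a list of at most $2^{\eta n}$ candidates that contains $u$ with probability tending to 1, uniformly in $(u,v)$.*

*Proof:* Double both index sets. Take a power $P'$ slightly below the constraint, so that the three inequalities persist. Draw centers $U^n(u)$ with independent $\mathcal N(0,(1-\alpha)P')$ entries. Obtain the codewords $X^n(u,v)$ by adding independent $\mathcal N(0,\alpha P')$ entries. Let $\imath$ denote information density, and let $\delta>0$ be small.

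Bob looks for the unique pair with
$$\imath(X^n;Y^n|U^n)>n(R_1+\delta),\qquad \imath(X^n;Y^n)>n(R_0+R_1+\delta).$$
The true pair passes with probability tending to 1. A false pair passes with probability at most $2^{-n(R_1+\delta)}$ if its $u$ is correct, and at most $2^{-n(R_0+R_1+\delta)}$ otherwise. So Bob's average error vanishes.

Eve lists each $u$ with $\imath(U^n;Z^n)>n(R_0-\eta+\delta)$. At full power, $I(U\wedge Z)=C_E-\mathsf C(\alpha\gamma_E)$. Hence the true $u$ is listed with probability tending to 1. The expected number of false entries is $o(2^{\eta n})$, so Markov's inequality controls the list size.

Declare a failure if Bob errs, if Eve's list is wrong or too long, or if the codeword violates the power constraint. Some codebook has vanishing average failure probability. Keep the better half of the values of $u$, and for each of them the better half of the values of $v$. The maximal failure probability is then at most four times the former average. In particular, all remaining codewords obey the power constraint. Overlong lists can be truncated. ∎

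### Proof of Theorem 4

*Part 1.* Combine Fact 1, for small $\delta$, with Theorems 1.1 and 2.1 and Lemma 2.

*Part 2.* The function $\Phi$ is strictly increasing, with $\Phi(0)=0$ and $\Phi(t)>t$ for $t>0$. Hence $R^\star$ is well defined and $R^\star<C_s$.

Put $y=2^{2R^\star}$ and $\Gamma=(1+\gamma_T)/(1+\gamma_E)$. Since $\Gamma\gamma_E/\gamma_T<1$,
$$y^2=\Gamma\Big(1+\frac{\gamma_E}{\gamma_T}(y-1)\Big)\le\Gamma+y-1 .$$
Thus $\Gamma\ge y^2-y+1\ge\frac34y^2$, which gives $R^\star\le C_s/2+\frac14\log\frac43<C_s/2+0.104$.

In $\mathcal F^\times$, the parts $v$ and $u$ have rates $R_1=\min\{R_s,R-R_s\}$ and $R_0=R-R_1$. Define $\alpha_0<1$ by $\mathsf C(\alpha_0\gamma_T)=R_1$. We claim that
$$R_0-C_E+\mathsf C(\alpha_0\gamma_E)<R_s .$$
If $R_s\ge R/2$, this holds because $R_0=R_s$ and $\alpha_0<1$. Otherwise the left side equals $R-C_E+R_s-\Phi(R_s)$, and $\Phi(R_s)>C_s>R-C_E$. So Lemma E1 applies with $\alpha$ slightly above $\alpha_0$ and some $\eta<R_s$.

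Let the two messages be the field elements 0 and 1. Eve announces 0 if some listed $u'$ has $h(u')=0$, and announces 1 otherwise.

When the message is 0, the true $u$ has $h(u)=0$, so her error vanishes. When the message is 1, condition on the transmitted $(u,v)$. The seed is then uniform subject to $h(u)=1/\iota(v)\neq0$, and the list is independent of the seed. Each $u'\ne u$ has $h(u')=0$ with probability $(N_0/K)/(N_0-1)\le2/K$. Her error is thus at most $2^{\eta n+1-k}\to0$.

*Part 3.* Choose $\xi'$ slightly below $C_E-\frac12$, so that $R_s>\rho_r(R,\xi')$. Apply Lemma E1 with
$$\alpha=1/\gamma_E,\qquad R_0=\xi',\qquad R_1=R-\xi',\qquad\eta=0 .$$
The hypotheses hold because $\mathsf C(1)=\frac12$ and $\mathsf C(\gamma_T/\gamma_E)>C_s\ge R-C_E+\frac12$.

Eve then recovers the first $\lfloor\xi'n\rfloor$ bits of $x$ with vanishing error, and can run the prefix attacks of Theorem 3. The distance $1/16$ decreases by at most $o(1)$. In the case $R_s>R-\xi'$, the linear leakage decreases by at most $o(n)$, by Fano's inequality. ∎

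## Appendix F. The Family $\mathcal F^*$: Proof of Proposition 3

Write $x=(x_1,\dots,x_D)\in GF(2^k)^D$. In this representation,
$$f_{s,t}(x)=a_1x_1+\dots+a_Dx_D+t_1,$$
where $(a_1,\dots,a_D)$ is a uniform nonzero vector and $t_1=[t]_k$. Let $\operatorname{Tr}$ be the trace from $GF(2^k)$ to $GF(2)$, and give Eve
$$Z=\big(\operatorname{Tr}(x_1x_2),\ x_1x_3,\ \dots,\ x_1x_D\big).$$
This has $(D-2)k+1=b-k+1$ bits.

Suppose $a_2\ne0$, which fails for less than a fraction $2^{-k}$ of the seeds. On the fiber of $m$, Eve can compute
$$\operatorname{Tr}\Big(\frac{x_1}{a_2}\sum_{i\ge2}a_ix_i\Big)=\operatorname{Tr}\Big(\frac{a_1x_1^2+(m+t_1)x_1}{a_2}\Big)=\operatorname{Tr}\Big(\frac{\sqrt{a_1a_2}+m+t_1}{a_2}\,x_1\Big).$$
The last step uses $\operatorname{Tr}(y^2)=\operatorname{Tr}(y)$.

The coordinate $x_1$ is uniform on every fiber. Hence this bit is identically zero for $m=t_1+\sqrt{a_1a_2}$, and unbiased for every other message. ∎

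**Remark.** For $D=2$, this is the trace identity behind the known Kakeya sets of density about one half in characteristic two (see [21]).
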